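# Falling Memory and the Levinson–Durbin Likelihood for Locally Stationary Basis Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient way to fit and forecast a locally stationary series is to run the Levinson–Durbin algorithm, at each time, on the covariances of the stationary process that matches the series at that time. We ask whether this is valid under long memory. For correctly specified, mean zero, Gaussian fractionally differenced processes with smooth parameter curves, the answer depends on the *drop* $\Delta$, the largest amount by which the memory curve falls below an earlier value. The estimator is consistent if and only if $\Delta\le1/2$, and it is efficient if $\Delta<1/4$. When the drop runs from a single nondegenerate peak with positive memory to a single nondegenerate trough with nonzero memory, efficiency holds if and only if $\Delta\le1/4$. For such curves with $1/4<\Delta<1/2$, the error has order $T^{2\Delta-1}$ times an explicit logarithmic factor, and a chi-squared limit along a fixed direction. When $\Delta>1/2$, the fitted curve is forced above an obstacle, and the forecast error at the trough diverges even with known parameters. Using only the latest $m$ observations, with $T^\gamma\le m=o(T)$ and $\gamma>1/2$, restores efficiency for every drop.

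**Keywords:** Long range dependence; Time varying processes; Parameter estimation; Inconsistency; Obstacle problem; Forecasting

## 1 Introduction

Inference for locally stationary processes (Dahlhaus, 1997) usually replaces the process, near each time point, by a stationary one. Under short range dependence this replacement is well understood, both for likelihoods (Dahlhaus, 2000) and for prediction (e.g., Roueff and Sánchez-Pérez, 2018; Ding and Zhou, 2023). Under long range dependence there is theory for block Whittle estimators (Palma and Olea, 2010; Chan and Palma, 2020), local autoregressive fits (Beran, 2009) and semiparametric estimators (Roueff and von Sachs, 2011; Arteche and Martins, 2025). (See Palma et al. (2013) for a state space approach.)

Ganguly and Craigmile (2021) introduce *locally stationary basis (LSB) processes*, whose parameter curves are transformed basis expansions. They compute likelihoods and forecasts with a time varying Levinson–Durbin (LD) algorithm, which applies the predictor of the current stationary approximation to the whole observed past. Their class contains fractionally differenced (LSB-FD) processes, whose memory curve may range over $(-1/2,1/2)$. They state consistency and efficiency for the exact likelihood estimator, and use the LD algorithm to evaluate that likelihood. However, a long memory predictor puts appreciable weight on observations that were generated when the memory was different. For which memory curves does the algorithm work?

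We show that the answer is determined by how far the curve falls, with transitions at $1/4$ and $1/2$. A rising curve is always estimated efficiently, while the same curve run backwards can be estimated inconsistently. To our knowledge, neither this asymmetry nor the limits that accompany it have been described before.

The closest results concern *misspecified stationary* models. Chen and Deo (2006) and Martin et al. (2020) find slow, non-Gaussian limits when the true memory exceeds its pseudo-true value by more than $1/4$. It is also known that likelihood criteria diverge at parameters that understate the memory by more than $1/2$ (Hualde and Robinson, 2011; Martin et al., 2020). In our setting the model is correct, and the region of divergence can contain the true parameter. That fractional differencing and integration of variable order are not mutually inverse is known from Samko (1995), and Philippe et al. (2008) construct different time varying filters that are. One of our lemmas uses a discrete form of the reduction of a variable order Abel equation to a Volterra equation (Samko, 1995; Harang et al., 2017).

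Section 2 defines the processes, the algorithm and the drop. Section 3 gives our results on forecasting, estimation and truncation, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 LSB-FD processes and the LD algorithm

Let $\{\epsilon_t\}$ be independent $\mathcal N(0,1)$ variables. Define $\psi_j(y)$ by $(1-z)^{-y}=\sum_{j\ge0}\psi_j(y)z^j$, and for $\operatorname{Re}y<1/2$ put $\eta_t(y)=\sum_{j\ge0}\psi_j(y)\epsilon_{t-j}$.

**Definition 2.1** (Ganguly and Craigmile, 2021). The Gaussian **LSB-FD process** with coefficients $\beta=(\beta_1,\beta_2)\in\mathcal B\subset\mathbb R^b$ is
$$X_t=\sigma_\beta(t/T)\,\eta_t(\delta_\beta(t/T)),\qquad t=1,\dots,T,$$
where $g(\delta_\beta(u))=w_1(u)^\top\beta_1$ and $\log\sigma_\beta(u)=w_2(u)^\top\beta_2$, for a link function $g$ and vectors of basis functions $w_1,w_2$.

We write $\beta_0$ for the true coefficients and $\delta_0,\sigma_0$ for the true curves. The following is assumed throughout.

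> **(A)** The inverse link is $C^\infty$ on $\mathbb R$ with positive derivative. The components of each $w_j$ are $C^2$ and linearly independent on $[0,1]$, and the first component of $w_1$ is $1$. The set $\mathcal B$ is compact, has $\beta_0$ in its interior, and contains a point with $\delta_\beta\equiv0$. Also, $|\delta_\beta(u)|<1/2$ on $\mathcal B\times[0,1]$.

This covers the link $g(x)=\operatorname{logit}(x+1/2)$ and the identity link.

### 2.1 The LD likelihood

For a stationary FD process with memory $d$ and unit scale, $n$ steps of the LD algorithm give the prediction error coefficients and variance (Hosking, 1981)
$$a_{n,k}(d)=\frac{\psi_k(-d)\,\psi_{n-k}(1-d)}{\psi_n(1-d)},\qquad V_n(d)=\frac{\Gamma(n+1)\Gamma(n+1-2d)}{\Gamma(n+1-d)^2}. \tag{1}$$
At time $t$ the algorithm is run for $n_t$ steps on the local covariances at $u=t/T$. The residual is $e_t(d)=\sum_{k=0}^{n_t}a_{n_t,k}(d)X_{t-k}$. With $d_t=\delta_\beta(t/T)$, the criterion is, up to a constant,
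$$\mathcal L_T(\beta)=\frac1{2T}\sum_{t=1}^T\left[\log\{\sigma_\beta^2(t/T)V_{n_t}(d_t)\}+\frac{e_t(d_t)^2}{\sigma_\beta^2(t/T)V_{n_t}(d_t)}\right]. \tag{2}$$

The **full** algorithm has $n_t=t-1$. This is the procedure of Ganguly and Craigmile (2021, Section 3.1), with $u$ held fixed during each run, in agreement with their $O(T^3)$ operation count. We denote a minimizer over $\mathcal B$ by $\widehat\beta_T$. The **truncated** algorithm has $n_t=\min(t-1,m)$, and we denote a minimizer by $\widehat\beta_T^{(m)}$.

### 2.2 The drop of the memory curve

**Definition 2.2.** Let $M(u)=\max_{v\le u}\delta_0(v)$. The **drop at $u$** is $\Delta(u)=M(u)-\delta_0(u)$, and the **drop** is $\Delta=\max_u\Delta(u)\in[0,1)$.

The following heuristic explains its role. The predictor at rescaled time $u$ gives weight of order $T^{-1-\delta_0(u)}$ to each observation near an earlier time $v$. The sum of those observations has order $T^{1/2+\delta_0(v)}$. They therefore add about $T^{2\Delta(u)-1}$ to the squared residual. This exceeds the sampling error $T^{-1/2}$ when $\Delta(u)>1/4$, and it exceeds the innovation variance when $\Delta(u)>1/2$.

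## 3 Statistical inference

### 3.1 Forecasting

Let $\widehat X_t=X_t-e_t(\delta_0(t/T))$ be the LD forecast computed with the true parameters.

**Theorem 3.1 (Forecast error).** *Fix $u\in(0,1]$ and let $t=\lfloor uT\rfloor$. If $\Delta(u)>0$ and $\delta_0(u)\ne0$, the full algorithm satisfies*
$$E(X_t-\widehat X_t)^2=\sigma_0^2(t/T)+T^{2\Delta(u)-1+o(1)}.$$
*For the truncated algorithm with $m\to\infty$ and $m=o(T)$, the mean squared error tends to $\sigma_0^2(u)$, whatever the drop.*

Thus the best linear predictor always has limiting error $\sigma_0^2(u)$. When $\Delta(u)>1/2$, the full LD forecast is eventually worse than forecasting zero.

### 3.2 Large sample theory

Let $R(x)=\sum_{j\ge0}\psi_j(x)^2$. This equals $\Gamma(1-2x)/\Gamma(1-x)^2$ for $x<1/2$ and is infinite otherwise. The usual limiting contrast is
$$\mathcal L(\beta)=\frac12\int_0^1\left[\log\sigma_\beta^2(u)+\frac{\sigma_0^2(u)}{\sigma_\beta^2(u)}R\{\delta_0(u)-\delta_\beta(u)\}\right]du .$$
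It is uniquely minimized at $\beta_0$, because $R(x)\ge1$ with equality only at $x=0$. The LD estimator, however, is asymptotically confined to
$$\mathcal C=\{\beta\in\mathcal B:\ \delta_\beta(u)\ge M(u)-1/2\ \text{ for all }u\in[0,1]\}.$$
Let $\mathcal M$ be the set of minimizers of $\mathcal L$ over $\mathcal C$. Finding $\mathcal M$ is an obstacle problem, with obstacle $M(u)-1/2$.

**Theorem 3.2 (Consistency).**

*(i) We have $\operatorname{dist}(\widehat\beta_T,\mathcal C)\xrightarrow{P}0$. Moreover, $\widehat\beta_T\xrightarrow{P}\beta_0$ if and only if $\Delta\le1/2$.*

*(ii) If $\mathcal M$ contains an interior point of $\mathcal B$, then $\operatorname{dist}(\widehat\beta_T,\mathcal M)\xrightarrow{P}0$.*

*(iii) If $g$ is the identity and $\mathcal B$ is convex, then $\mathcal M$ is a single point $\beta^*$ and $\widehat\beta_T\xrightarrow{P}\beta^*$. When $\Delta>1/2$, the curve $\delta_{\beta^*}$ touches the obstacle.*

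Write $\nabla\delta(u)$ and $\nabla\log\sigma(u)$ for gradients in $\beta$ at $\beta_0$. The information matrix of Palma and Olea (2010) and Ganguly and Craigmile (2021) is
$$\mathcal I=\int_0^1\left\{\frac{\pi^2}6\nabla\delta(u)\nabla\delta(u)^\top+2\,\nabla\log\sigma(u)\nabla\log\sigma(u)^\top\right\}du ,$$
which is positive definite under (A). We call an estimator *efficient* if $\sqrt T$ times its error converges in distribution to $\mathcal N(0,\mathcal I^{-1})$.

**Theorem 3.3 (Efficiency).** *If $\Delta<1/4$, then $\widehat\beta_T$ is efficient.*

For the intermediate range we need the shape of the curve at both ends of the drop.

> **(P)** Exactly one pair $v_*\le u_*$ has $\delta_0(v_*)-\delta_0(u_*)=\Delta>0$. The values $p=\delta_0(v_*)$ and $q=\delta_0(u_*)$ satisfy $p>0$ and $q\ne0$. Each of $v_*,u_*$ is either an endpoint of $[0,1]$ with $\delta_0'\ne0$, or an interior point with $\delta_0''\ne0$.

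With $\ell=\log T$, define the peak and trough factors
$$P_T=\begin{cases}\Gamma(\tfrac12-p)\,v_*^{-2q}\,(|\delta_0''(v_*)|\ell)^{-1/2-p},&v_*>0,\\[3pt] \dfrac{\Gamma(\frac12-p)\Gamma(\frac12+\Delta)\Gamma(1-q)}{2\pi}\,(|\delta_0'(0)|\ell)^{-1-2\Delta},&v_*=0,\end{cases}$$
$$Q_T=\begin{cases}\{\pi/(\delta_0''(u_*)\ell)\}^{1/2},&u_*<1,\\[3pt] (2|\delta_0'(1)|\ell)^{-1},&u_*=1.\end{cases}$$
Then let
$$k_*=\frac{u_*^q\,(u_*-v_*)^{-1-q}}{\Gamma(-q)},\qquad \kappa_T=k_*^2\,\frac{\sigma_0^2(v_*)}{\sigma_0^2(u_*)}\,P_TQ_T\,T^{2\Delta-1}\log T .$$

**Theorem 3.4 (Chi-squared limit).** *Assume (P). If $\Delta=1/4$, then $\widehat\beta_T$ is efficient. If $1/4<\Delta<1/2$, then*
$$\kappa_T^{-1}(\widehat\beta_T-\beta_0)\xrightarrow{d}Z^2\,\mathcal I^{-1}\nabla\delta(u_*),\qquad Z\sim\mathcal N(0,1).$$
*Consequently, under (P), $\widehat\beta_T$ is efficient if and only if $\Delta\le1/4$.*

The variable $Z$ arises as a standardized weighted sum of the observations near the peak. To first order, that one sum determines the whole estimation error.

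### 3.3 Inference on parameter curves

Suppose that (P) holds and $1/4<\Delta<1/2$. The delta method gives
$$\kappa_T^{-1}\{\delta_{\widehat\beta_T}(u)-\delta_0(u)\}\xrightarrow{d}Z^2\,\nabla\delta(u)^\top\mathcal I^{-1}\nabla\delta(u_*).$$
The memory at the trough is therefore overestimated with probability tending to one. Since $\sqrt T\kappa_T\to\infty$, the usual pointwise confidence interval has coverage tending to zero wherever the coefficient of $Z^2$ is nonzero. This includes $u=u_*$.

**A simple example:** Let $\operatorname{logit}(\delta_0(u)+1/2)=\beta_{10}+\beta_{11}u$.

- Ganguly and Craigmile (2021) illustrate the model with coefficients $(0.1,2.5)$. The memory rises from $0.025$ to $0.431$, so $\Delta=0$ and $\widehat\beta_T$ is efficient.
- The reversed curve, with coefficients $(2.6,-2.5)$, satisfies (P) with $\Delta\approx0.406$. The error has order $T^{2\Delta-1}(\log T)^{-1-2\Delta}$, where $2\Delta-1\approx-0.19$.
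- With coefficients $(2,-4)$ the memory falls from $0.381$ to $-0.381$. The estimate of $\delta_0(1)$ exceeds $-0.12$ with probability tending to one. The mean squared forecast error at $u=1$ grows with exponent $2\Delta-1\approx0.52$.

### 3.4 Truncating the algorithm

Ganguly and Craigmile (2021) mention truncation as a computational approximation, and leave the number of lags open. Truncation in fact removes the failures above.

**Theorem 3.5 (Truncation).** *Suppose that $T^\gamma\le m=o(T)$ for some $\gamma>1/2$. Then $\widehat\beta^{(m)}_T$ is consistent and efficient, for every value of $\Delta$.*

By (1), one evaluation of the truncated criterion takes $O(mT)$ operations.

## 4 Discussion

We have shown that the validity of the LD likelihood for LSB-FD processes depends on a global feature of the memory curve, which smoothness does not control. Loss of the $\sqrt T$ rate can occur with positive memory throughout. Inconsistency requires the curve to pass from long memory into antipersistence.

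Our results concern the criterion (2), and we make no claim about the maximizer of the true Gaussian likelihood. They are also asymptotic, and we have not studied finite samples. The rate $\kappa_T$ contains negative powers of $\log T$, and the factor $\Gamma(-q)^{-2}$ is small when $q$ is near zero, as it is in the second example. In such cases very long series may be needed to see the effect.

Three questions remain open here: the intermediate range without (P), the extension to processes with autoregressive and moving average components, and the smallest admissible $m$ in Theorem 3.5.

# Supplementary Material

## S1 Preliminaries

Write $\delta_t=\delta_0(t/T)$, $\sigma_t=\sigma_0(t/T)$ and $N_t=n_t+1$. A dot denotes differentiation in $d$, and $\|\cdot\|$ is the $L^2$ norm. The positive constants $C,c$ do not depend on $T$ or on time indices.

Uniformly for $y$ in compact subsets of $\mathbb C$,
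$$\psi_k(y)=k^{y-1}\{1/\Gamma(y)+O(1/k)\},\qquad|\psi_k(y)|\le C(k+1)^{\operatorname{Re}y-1}. \tag{S1}$$
A matching lower bound holds on compact subsets of $\{\operatorname{Re}y>0\}$. We also use
$$\psi_k(y)-\psi_{k-1}(y)=\psi_k(y-1),\qquad \sum_{j\le k}\psi_j(y)\psi_{k-j}(y')=\psi_k(y+y').$$

Let $N=n+1$, and let $d$ range over a compact subset of the complex disc $|d|<1/2$. Then $V_n(d)-1$ and its derivatives are $O(1/N)$. Splitting the sum at $k=n/2$ in (1) gives
$$\sum_{k=0}^n|a_{n,k}(d)|\le CN^{1/2-c}. \tag{S2}$$
By Cauchy's estimates, (S2) also holds for each derivative in $d$.

Finally, let $\xi=F\epsilon$ and $\xi'=F'\epsilon$ be real vectors of linear forms in the innovations. The variance of $\epsilon^\top F^\top F'\epsilon$ is at most twice the squared Hilbert–Schmidt norm of $F^\top F'$. Hence
$$\operatorname{var}\Big(\sum_t\xi_t\xi_t'\Big)\le2\,\|\operatorname{cov}(\xi')\|_{\rm op}\sum_t\|\xi_t\|^2. \tag{S3}$$

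## S2 Approximating the residuals

Put $\zeta_t=-\sum_{j\ge1}\epsilon_{t-j}/j$. For a Lipschitz function $\varsigma$ on $[0,1]$ and $0\le n<t\le T$, define
$$\rho=\sum_{k=0}^na_{n,k}(d)\,\varsigma\Big(\frac{t-k}T\Big)\eta_{t-k}(\delta_{t-k})-\varsigma\Big(\frac tT\Big)\eta_t(\delta_t-d).$$
This involves only $\epsilon_s$ with $s<t$. When $\varsigma=\sigma_0$ and $n=n_t$ we denote it by $\rho_t(d)$, so that
$$e_t(d)=\sigma_t\eta_t(\delta_t-d)+\rho_t(d). \tag{S4}$$

**Lemma S1.** *Fix $x,\theta>0$, and let $d\in\mathbb C$ have real part $r$. Suppose that $|d|\le1/2-\theta$, that $\delta_t-r\le1/2-2\theta$, and that $\delta_s-r\le x-2\theta$ for every $s\in[t-n,t]$ with $\varsigma(s/T)\ne0$. Then, with $N=n+1$,*
$$\|\rho\|\le CN^{x-1/2},\qquad|E(\rho\,\zeta_t)|\le CN^{x-1}.$$
*The same bounds hold for each derivative of $\rho$ in $d$.*

*Proof.* We may decrease $\theta$ so that $\max|\delta_0|+\theta<1/2$. If there is no index $s$ as in the statement, then $\rho=0$. Otherwise let $\nu$ be $\theta$ plus the largest of those $\delta_s$. Then $\nu-r\le x-\theta$, and $|\nu|$ stays bounded away from $1/2$.

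Put $A_s(z)=\varsigma(s/T)(1-z)^{-\delta_s}$ and $H=|1-z|^{-\nu}$. For $|z|\le1$, $z\neq1$, and indices in $[t-n,t]$,
$$|A_s|\le CH,\qquad|A_s-A_{s-1}|\le CH/T\le CH/N.$$
(If $\varsigma$ vanishes at one of two adjacent points, it is $O(1/T)$ at the other.)

The generating function of the coefficients of $\epsilon_{t-j}$ in $\rho$ is $F=F_1+F_2-F_3$, where
$$F_1=\sum_{1\le k\le n/2}\{a_{n,k}A_{t-k}-\psi_k(-d)A_t\}z^k,\qquad F_2=\sum_{n/2<k\le n}a_{n,k}A_{t-k}z^k,$$
$$F_3=A_t\sum_{k>n/2}\psi_k(-d)z^k.$$
Denote the factor multiplying $z^k$ by $b_j$, with $j=k$ in $F_1$ and $j=N-k$ in $F_2$. In both cases
$$|b_j|\le CHN^{-1}j^{-r},\qquad|b_{j+1}-b_j|\le CHN^{-1}j^{-r-1}. \tag{S5}$$
For $F_2$ this follows directly from (1) and (S1). For $F_1$, note that $\psi_{n-k}(1-d)/\psi_n(1-d)$ equals $1$ at $k=0$ and has increments $O(1/N)$ for $k\le n/2$.

Let $z=e^{-i\lambda}$. In each sum, bound the terms with index below $1/|\lambda|$ absolutely. Sum the others by parts, using the bound $C/|\lambda|$ for geometric sums. This gives
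$$|F_1|+|F_2|\le CHN^{-r},\quad |F_3|\le C|A_t|\,|\lambda|^{-\theta}(N^{-r}+|\lambda|^r)\qquad\text{for }|\lambda|\le1/N,$$
$$|F|\le C\log(2N)\,H\,\frac{N^{-r}+|\lambda|^r}{N|\lambda|}\qquad\text{for }1/N<|\lambda|\le\pi.$$
Since $|\nu|<1/2$ and $\delta_t+\theta-r\le1/2-\theta$, integration yields
$$\int_{-\pi}^{\pi}|F|^2d\lambda\le C\log^2(2N)\,N^{2(x-\theta)-1}.$$
This proves the first bound.

Next, $F(0)=0$, so $E(\rho\zeta_t)=-\int_0^1F(z)z^{-1}dz$. We have $\int_0^1z^{k-1}(1-z)^{-y}dz\le Ck^{y-1}$ for $|y|\le1/2$. By (S5), the three parts contribute at most constant multiples of
$$N^{-1}\sum_{k\le N}k^{\nu-r-1},\qquad N^{\nu-r-1},\qquad|\varsigma(t/T)|\sum_{k>n/2}k^{\delta_t-r-2}.$$
Each is $O(N^{x-1})$.

Finally, $\rho$ is an $L^2$-valued analytic function of $d$. The hypotheses hold with $\theta/2$ on a disc of radius $\theta/2$ about $d$, so Cauchy's estimates give the bounds for derivatives. ∎

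Call $\beta\in\mathcal B$ *regular* if there is $x<1/2$ such that, for all large $T$, we have $\delta_s-\delta_\beta(t/T)\le x$ whenever $t-n_t\le s\le t\le T$. Put
$$D(\beta)=\max_u\{M(u)-\delta_\beta(u)\}.$$
Then $D(\beta_0)=\Delta$ and $\mathcal C=\{\beta\in\mathcal B:D(\beta)\le1/2\}$. For the full algorithm, $\beta$ is regular if $D(\beta)<1/2$. For the truncated algorithm with $m=o(T)$, the point $\beta_0$ is regular, with any $x>0$.

**Lemma S2.** *Consider the full algorithm, or the truncated algorithm with $m\to\infty$. On a small closed ball about a regular point, $\mathcal L_T\to\mathcal L$ in probability in the $C^2$ norm.*

*Proof.* On such a ball Lemma S1 applies with a fixed $x<1/2$, so $\sum_t\|\rho_t(d_t)\|^2=o(T)$. For fixed $\beta$, we may therefore replace $e_t(d_t)$ in (2) by $\sigma_t\eta_t(\delta_t-d_t)$, and $V_{n_t}$ by $1$, at a cost of $o_P(1)$.

The mean of the resulting expression is a Riemann sum for $\mathcal L(\beta)$. The covariances of the Gaussian variables $\eta_t(\delta_t-d_t)$ tend to zero uniformly as the lag grows, by (S1) and Cauchy–Schwarz. So the variance tends to zero, and we have pointwise convergence.

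By (S4) and Lemma S1, each derivative of $e_t$ is bounded in $L^2$, and hence in $L^4$. Each derivative of $\mathcal L_T$ is thus bounded in $L^2$, uniformly on the ball. By Sobolev's inequality the $C^3$ norm of $\mathcal L_T$ is $O_P(1)$. The Arzelà–Ascoli theorem gives tightness in $C^2$, and the claim follows. ∎

The next lemma needs no regularity. It handles the parameters with $D(\beta)=1/2$.

**Lemma S3.** *Consider either algorithm in Lemma S2. If $\mathcal K\subset\mathcal B$ is compact and $a<\inf_{\mathcal K}\mathcal L$, then $\Pr(\inf_{\mathcal K}\mathcal L_T>a)\to1$.*

*Proof.* Fix an integer $K$, and put $\xi_t=\sigma_t\sum_{j\le K}\psi_j(\delta_t-d_t)\epsilon_{t-j}$. Replacing $e_t^2$ in (2) by $2e_t\xi_t-\xi_t^2$ gives a function $\mathcal L_T^K\le\mathcal L_T$. For $j\le K$,
$$E\{e_t(d)\epsilon_{t-j}\}=\sum_{k\le\min(j,n_t)}a_{n_t,k}(d)\,\sigma_{t-k}\psi_{j-k}(\delta_{t-k})=\sigma_t\psi_j(\delta_t-d)+O(1/N_t).$$
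Hence $E\mathcal L_T^K\to\mathcal L^K$ uniformly, where $\mathcal L^K$ is $\mathcal L$ with $R$ replaced by $\sum_{j\le K}\psi_j^2$.

The random part of $\mathcal L_T^K$, and of each of its derivatives, is a finite sum of terms $T^{-1}\sum_t\tilde\xi_t\epsilon_{t-j}$. Here the $\tilde\xi_t$ are linear forms with $\|\tilde\xi_t\|\le CT^{1/2-c}$, by (S2). By (S3), each term has variance $O(T^{-2c})$, uniformly on a neighborhood of $\mathcal B$. Sobolev's inequality now gives $\sup_{\mathcal B}|\mathcal L_T^K-\mathcal L^K|\xrightarrow{P}0$.

The continuous functions $\mathcal L^K$ increase to $\mathcal L$. By compactness, $\min_{\mathcal K}\mathcal L^K>a$ for some $K$. ∎

The last step also shows that $\mathcal L$ is lower semicontinuous.

## S3 Lower bounds for the residuals

In this section the algorithm is full. We let $I\subset(0,1)$ be a closed interval of positive length, and put $\mu=\min_I\delta_0$.

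**Lemma S4.** *Let $\varphi$ be Lipschitz on $[0,1]$ and vanish outside $I$. There is $Y=\sum_{t=1}^Ty_t\epsilon_t$ with*
$$\operatorname{cov}(X_t,Y)=\varphi(t/T)\quad(1\le t\le T),\qquad\max_t|y_t|\le CT^{-\mu}\log T.$$
*The constant depends on $\varphi$ only through its Lipschitz constant.*

*Proof.* We look for $y_t=\sum_{s=1}^t\psi_{t-s}(1-\delta_s)T^{\delta_s}f_s$. Put $\Pi_k(y)=T^{-y}\psi_k(1+y)$. By the convolution identity, the covariance equations become
$$\sum_{s=1}^t\Pi_{t-s}(\delta_t-\delta_s)f_s=T^{-\delta_t}\varphi(t/T)/\sigma_t. \tag{S6}$$
This system is triangular with unit diagonal. Its right side vanishes at $t=0$ and has increments $O(T^{-1-\mu}\log T)$.

Let $0\le k<T$ and $|y|\le\min\{1-c,\,C(k+1)/T\}$. Then $\Pi_k(y)\le C\{(k+1)/T\}^y\le C$, and
$$\partial_y\log\Pi_k(y)=\sum_{j=1}^k\frac1{j+y}-\log T=\log\frac{k+1}T+O(1).$$
Also $\Pi_k(y)-\Pi_{k-1}(y)=\Pi_{k-1}(y)\,y/k$. Since $\delta_0$ is Lipschitz, for $k=t-s\ge1$ we obtain
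$$|\Pi_k(\delta_t-\delta_s)-\Pi_{k-1}(\delta_{t-1}-\delta_s)|\le\frac CT\Big(1+\log\frac Tk\Big)\le C(Tk)^{-1/2}.$$
Differencing (S6) therefore gives
$$|f_t|\le CT^{-1-\mu}\log T+C\sum_{s<t}\{T(t-s)\}^{-1/2}|f_s|.$$
Multiply by $e^{-At/T}$, with a constant $A$ so large that $C\sum_{k\ge1}(Tk)^{-1/2}e^{-Ak/T}\le1/2$. Taking the maximum over $t$ shows that $\max|f_t|\le CT^{-1-\mu}\log T$. Finally,
$$|y_t|\le C\max_s|f_s|\sum_{k=1}^T(k/T)^{-1/2}\le CT^{-\mu}\log T.\qquad∎$$

**Lemma S5.** *Fix an integer $K$ and $\theta>0$. Suppose that $u_i=t_i/T\le1$ satisfy $u_1\ge\max I+\theta$ and $u_{i+1}\ge u_i+\theta$. Suppose that the real numbers $d_i$ satisfy $\theta\le|d_i|\le1/2-\theta$ and $d_i\le\mu-\theta$. Then for large $T$, uniformly in these choices and in $\alpha\in\mathbb R^K$,*
$$\Big\|\sum_{i=1}^K\alpha_iT^{d_i}\{e_{t_i}(d_i)-\sigma_{t_i}\epsilon_{t_i}\}\Big\|\ge c\,|\alpha|\,\frac{T^{\mu-1/2}}{\log T}.$$

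*Proof.* Take $|\alpha|=1$. By (1) and (S1), the coefficient of $X_s$ in the sum, for $s/T\in I$, is $T^{-1}\{G(s/T)+O(1/T)\}$, where
$$G(v)=\sum_i\frac{\alpha_i}{\Gamma(-d_i)}(u_i-v)^{-1-d_i}(u_i/v)^{d_i}.$$
Let $i$ be the first index with $\alpha_i\ne0$. Then $G$ is analytic on $(0,u_i)$ and unbounded at $u_i$, so it does not vanish identically on $I$. Let $\chi$ be a tent function with support $I$. By compactness, $\int\chi G^2\ge c$ uniformly in $\alpha$, $(u_i)$ and $(d_i)$.

Apply Lemma S4 with $\varphi=\chi G$. The covariance of $Y$ with the sum in the statement is
$$\int\chi G^2+O(1/T)+O(T^{-\theta}\log T),$$
where the last term comes from the $\epsilon_{t_i}$. Since $\|Y\|\le CT^{1/2-\mu}\log T$, the Cauchy–Schwarz inequality finishes the proof. ∎

Large variance at each fixed $\beta$ does not suffice, because the minimizer could adapt to the data and cancel the contamination. We exclude this by using many more time points than there are parameters.

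**Lemma S6.** *If $\beta^\circ\in\mathcal B$ and $D(\beta^\circ)>1/2$, there is a closed ball $U$ about $\beta^\circ$ with $\inf_U\mathcal L_T\xrightarrow{P}\infty$.*

*Proof.* By continuity we can choose $\tau>0$, a ball $U$, and closed intervals $I,J\subset(0,1)$ of positive length with $\max I<\min J$, such that
$$\mu-\delta_\beta(u)\ge1/2+3\tau\qquad(\beta\in U,\ u\in J).$$
In particular $\delta_\beta(u)\le-3\tau$ there. Fix an integer $K>(b+1)/\tau$, and let $k=\lfloor|J|T/(K+1)\rfloor$. Split the first $Kk$ integers of $TJ$ into $k$ progressions, each of length $K$ and step $k$.

Fix $\beta\in U$ and one progression. By Lemma S5, every unit linear combination of its $K$ residuals $e_t(d_t)$ has standard deviation at least $cT^{3\tau}/\log T-C$. This exceeds $T^{2\tau}$ for large $T$, so their joint Gaussian density is at most $CT^{-2\tau K}$. The probability that all of them lie in $[-2T^\tau,2T^\tau]$ is thus $O(T^{-\tau K})$.

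Take a $1/T$-net of $U$ with $O(T^b)$ points. By a union bound, with probability tending to one this event occurs for no net point and no progression.

Also, $\max_s|X_s|\le\log T$ with probability tending to one. On that event, (S2) shows that each residual is Lipschitz in $\beta$ with constant $O(\sqrt T)$. So, with probability tending to one, for every $\beta\in U$ each progression contains a residual with $|e_t(d_t)|\ge T^\tau$. Then $\inf_U\mathcal L_T\ge cT^{2\tau}-C$. ∎

## S4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* By (S4), the forecast error is the orthogonal sum $\sigma_t\epsilon_t+\rho_t(\delta_t)$. For the full algorithm, Lemma S1 gives $\|\rho_t(\delta_t)\|\le CT^{x-1/2}$ for every $x>\Delta(u)$.

Since $\Delta(u)>0$, we can choose $I\subset(0,u)$ with $\mu>\delta_0(u)$ and $\mu$ arbitrarily close to $M(u)$. Since $\delta_0(u)\ne0$, Lemma S5 applies with $K=1$. It gives the matching bound $\|\rho_t(\delta_t)\|\ge cT^{\mu-\delta_t-1/2}/\log T$.

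For the truncated algorithm, Lemma S1 with $x=1/4$ gives $\|\rho_t(\delta_t)\|=O(m^{-1/4})$. ∎

*Proof of Theorem 3.2.* A point with $\delta_\beta\equiv0$ has $D(\beta)<1/2$. At that point $\mathcal L_T=O_P(1)$, by Lemma S2. By Lemma S6 and a finite cover, $\mathcal L_T$ diverges uniformly on the complement in $\mathcal B$ of any open neighborhood of $\mathcal C$. Hence $\operatorname{dist}(\widehat\beta_T,\mathcal C)\xrightarrow{P}0$. If $\Delta>1/2$, then $\beta_0$ lies outside the closed set $\mathcal C$, and $\widehat\beta_T$ is inconsistent.

By lower semicontinuity, $\mathcal L^*=\min_{\mathcal C}\mathcal L$ is attained, and it is finite. We claim that $\operatorname{dist}(\widehat\beta_T,\mathcal M)\xrightarrow{P}0$ whenever
$$\inf\{\mathcal L(\beta):\beta\in\mathcal B,\ D(\beta)<1/2\}=\mathcal L^*. \tag{S7}$$
Let $O$ be an open neighborhood of $\mathcal M$, and choose $a$ with $\mathcal L^*<a<\inf_{\mathcal C\setminus O}\mathcal L$. Each point of $\mathcal B\setminus O$ has a neighborhood in $\mathcal B$ on which $\inf\mathcal L_T>a$ with probability tending to one. For points in $\mathcal C$ this follows from Lemma S3 and lower semicontinuity, and for other points from Lemma S6. Finitely many such neighborhoods cover $\mathcal B\setminus O$. On the other hand, (S7) and Lemma S2 provide a point at which $\mathcal L_T<a$ with probability tending to one. This proves the claim.

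For (ii), let $\beta^*\in\mathcal M$ be interior to $\mathcal B$, and increase its first coordinate by a small $s>0$. The new point $\beta^s$ has a strictly larger memory curve, so $D(\beta^s)<1/2$. The function
$$R(x)=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{i\lambda}|^{-2x}d\lambda$$
is convex. Hence $R(\delta_0-\delta_{\beta^s})\le R(-1)+R(\delta_0-\delta_{\beta^*})$, which is integrable in $u$. By dominated convergence $\mathcal L(\beta^s)\to\mathcal L^*$ as $s\downarrow0$, and (S7) holds.

If $\Delta\le1/2$, then $\mathcal M=\{\beta_0\}$, so (ii) gives consistency. This completes (i).

For (iii), the functions $\delta_\beta(u)$ and $\log\sigma_\beta(u)$ are linear in $\beta$, so $D$ and $\mathcal C$ are convex. The integral formula for $R$ shows that $\mathcal L$ is strictly convex where it is finite. Thus $\mathcal M=\{\beta^*\}$. Moving from $\beta^*$ towards a point with $\delta_\beta\equiv0$ proves (S7), by convexity. Finally, suppose that $\Delta>1/2$ and $D(\beta^*)<1/2$. A small move towards $\beta_0$ would stay in $\mathcal C$ and decrease $\mathcal L$, which is impossible. ∎

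## S5 Proofs of Theorems 3.3 and 3.5

We treat two cases together. In the first, the algorithm is full and $\Delta<1/2$, and we take any $x\in(\Delta,1/2)$. In the second, the algorithm is truncated as in Theorem 3.5, and we take $x\in(0,1/4)$ with $\gamma(1-2x)>1/2$.

The estimator, denoted here by $\widehat\beta$, is consistent. This follows from Theorem 3.2 in the first case. In the second it follows from Lemma S2 at $\beta_0$ and Lemma S3 away from $\beta_0$.

Since $R(y)=1+\pi^2y^2/6+O(y^3)$, the Hessian of $\mathcal L$ at $\beta_0$ is $\mathcal I$. Lemma S2 and Taylor's theorem give
$$\widehat\beta-\beta_0=-\{\mathcal I+o_P(1)\}^{-1}\nabla\mathcal L_T(\beta_0). \tag{S8}$$

At $d=\delta_t$, equation (S4) gives $e_t=\sigma_t\epsilon_t+\rho_t$ and $\dot e_t=\sigma_t\zeta_t+\dot\rho_t$. In both cases, Lemma S1 shows that
$$\sum_t(\|\rho_t\|^2+\|\dot\rho_t\|^2)\le C\sum_tN_t^{2x-1}=O(T^{1-c}), \tag{S9}$$
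$$\sum_t|E(\rho_t\zeta_t)|\le C\sum_tN_t^{x-1}=o(\sqrt T). \tag{S10}$$
In $T\nabla\mathcal L_T(\beta_0)$, replacing $V_{n_t}$ by $1$ and $\dot V_{n_t}$ by $0$ costs $O_P(\sum_t1/N_t)=o_P(\sqrt T)$. What remains is
$$\sum_t\left\{\frac{e_t\dot e_t}{\sigma_t^2}\nabla\delta(t/T)+\Big(1-\frac{e_t^2}{\sigma_t^2}\Big)\nabla\log\sigma(t/T)\right\}.$$

Expand the products. The terms in $\epsilon_t\rho_t$ and $\epsilon_t\dot\rho_t$ are martingale differences, so their sums are $o_P(\sqrt T)$ by (S9).

The sum of the terms in $\rho_t\zeta_t$ has mean $o(\sqrt T)$, by (S10). For $h\ge1$ we have $\operatorname{cov}(\zeta_t,\zeta_{t+h})=h^{-1}\sum_{j\le h}j^{-1}$. So the covariance matrix of $(\zeta_1,\dots,\zeta_T)$ has operator norm $O(\log^2T)$. By (S3) and (S9), this sum has variance $o(T)$.

We conclude that
$$T\nabla\mathcal L_T(\beta_0)=S_T+G_T+o_P(\sqrt T), \tag{S11}$$
where
$$S_T=\sum_t\{\epsilon_t\zeta_t\nabla\delta(t/T)+(1-\epsilon_t^2)\nabla\log\sigma(t/T)\},$$
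$$G_T=\sum_t\sigma_t^{-2}\{\rho_t\dot\rho_t\nabla\delta(t/T)-\rho_t^2\nabla\log\sigma(t/T)\}.$$

The summands of $S_T$ are martingale differences with bounded fourth moments. Their average conditional covariance tends to $\mathcal I$ in probability, because $E\zeta_t^2=\pi^2/6$ and the covariances of $\zeta_t$ tend to zero. Hence $T^{-1/2}S_T\xrightarrow{d}\mathcal N(0,\mathcal I)$.

By (S9), $G_T=O_P(\sum_tN_t^{2x-1})$. For the full algorithm with $\Delta<1/4$ we may take $x<1/4$, and this is $O_P(T^{2x})=o_P(\sqrt T)$. For the truncated algorithm it is $O_P(T^{2x}+T^{1-\gamma(1-2x)})=o_P(\sqrt T)$. Both theorems now follow from (S8). ∎

## S6 Proof of Theorem 3.4

Assume (P) and $\Delta<1/2$. We show that, for standard normal variables $Z_T$,
$$G_T=-T\kappa_T\{Z_T^2\,\nabla\delta(u_*)+o_P(1)\}. \tag{S12}$$
This suffices. If $\Delta>1/4$, then $\sqrt T\kappa_T\to\infty$, and (S8), (S11) and (S12) give the stated limit. If $\Delta=1/4$, then $\sqrt T\kappa_T=O(\ell P_TQ_T)=O(\ell^{-p})\to0$, so $G_T$ is negligible. The last assertion of the theorem then follows from Theorems 3.2 and 3.3.

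**Step 1: localization.** By (P), $v_*$ is a strict local maximum of $\delta_0$ and $u_*$ is a strict local minimum. Choose disjoint closed intervals $I$ and $J$ that are neighborhoods of $v_*$ and $u_*$ in $[0,1]$. Take them so small that $\delta_0\ge p/2$ on $I$, and that $p-\delta_0$ on $I$ and $\delta_0-q$ on $J$ are at least half their leading Taylor terms. Let $\chi:[0,1]\to[0,1]$ be Lipschitz, equal to $1$ near $v_*$, and zero outside $I$.

For $t/T\in J$ put
$$\omega_t(d)=\sum_s\chi(s/T)\,a_{t-1,t-s}(d)X_s,$$
and put $\omega_t=0$ otherwise. We evaluate $\omega_t$ and $\dot\omega_t$ at $d=\delta_t$.

Apply Lemma S1 with $\varsigma=\sigma_0(1-\chi)$ when $t/T\in J$, and with $\varsigma=\sigma_0$ otherwise. Because the pair $(v_*,u_*)$ is unique, there is $x\in(0,\Delta)$ with
$$\|\rho_t-\omega_t\|+\|\dot\rho_t-\dot\omega_t\|\le Ct^{x-1/2}.$$
Also $\|\rho_t\|+\|\dot\rho_t\|\le Ct^{x'-1/2}$ for every $x'>\Delta$. Choose $x'$ with $x+x'<2\Delta$. Replacing $\rho_t,\dot\rho_t$ by $\omega_t,\dot\omega_t$ then changes $G_T$ by $O_P(T^{x+x'})=o_P(T\kappa_T)$.

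**Step 2: the sum near the peak.** Let $W_T=\sum_s\chi(s/T)(s/T)^{-q}X_s$. We claim that
$$\|W_T\|^2\sim\sigma_0^2(v_*)\,T^{1+2p}P_T. \tag{S13}$$
For $s'=s+k\ge s$ we have (Palma and Olea, 2010, Example 2.1)
$$\operatorname{cov}(X_{s'},X_s)=\sigma_s\sigma_{s'}\frac{\Gamma(1-\delta_s-\delta_{s'})\,\Gamma(k+\delta_{s'})}{\Gamma(\delta_{s'})\Gamma(1-\delta_{s'})\,\Gamma(k+1-\delta_s)}.$$
On $TI$ this is at most $C(1+k)^{\delta_s+\delta_{s'}-1}$.

If $v_*=0$, let $h=(|\delta_0'(0)|\ell)^{-1}$ and $\Phi(y)=y^{-q}e^{-y}1_{\{y>0\}}$. If $v_*>0$, let $h=(|\delta_0''(v_*)|\ell)^{-1/2}$ and $\Phi(y)=e^{-y^2/2}$. Write the double sum for $\|W_T\|^2$ as an integral over $(y,y')$, with $s=\lceil T(v_*+hy)\rceil$ and likewise for $s'$. Divide by $(Th)^{1+2p}h^{-2q}$ in the first case, and by $(Th)^{1+2p}v_*^{-2q}$ in the second.

The factor $(Th)^{\delta_s-p}$ tends to $e^{-y}$ or $e^{-y^2/2}$, respectively. On $TI$ it is bounded by $Ce^{-c|y|}$, because $Th\ge\sqrt T$ for large $T$. The integrand therefore converges almost everywhere to
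$$\sigma_0^2(v_*)\frac{\Gamma(1-2p)}{\Gamma(p)\Gamma(1-p)}\,\Phi(y)\Phi(y')\,|y-y'|^{2p-1}.$$
It is dominated by
$$C\,|yy'|^{-1/2}e^{-c|y|-c|y'|}\,(1+|y-y'|^{p-1}), \tag{S14}$$
which is integrable because $p>0$. Moreover,
$$\iint\Phi(y)\Phi(y')|y-y'|^{2p-1}dy\,dy'=\begin{cases}2^{2q-1}\,\Gamma(1+2\Delta)\,\Gamma(p)\Gamma(1-q)/\Gamma(1+\Delta),&v_*=0,\\ 4^p\sqrt\pi\,\Gamma(p),&v_*>0.\end{cases}$$
The first value follows on changing variables to $y+y'$ and $(y-y')/(y+y')$, and the second is a Gaussian absolute moment. Dominated convergence and the duplication formula give (S13).

**Step 3: factorization.** For $v=s/T\in I$ and $u=t/T\in J$, put $k_{t,s}(d)=Ts^d\,a_{t-1,t-s}(d)$. By (1) and (S1),
$$k_{t,s}(d)=\frac{u^d(u-v)^{-1-d}}{\Gamma(-d)}+O(1/s),$$
and $\dot k_{t,s}$ is bounded by Cauchy's estimate. We can write
$$\omega_t=T^{-1-\delta_t}(k_*W_T+U_t),\qquad\dot\omega_t=-\ell\,T^{-1-\delta_t}(k_*W_T+\tilde U_t). \tag{S15}$$
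Here $U_t$ and $\tilde U_t$ are obtained from $W_T$ by multiplying its $s$th term by, respectively,
$$(s/T)^{q-\delta_t}k_{t,s}(\delta_t)-k_*\qquad\text{and}\qquad(s/T)^{q-\delta_t}\,\frac{k_{t,s}(\delta_t)\log s-\dot k_{t,s}(\delta_t)}{\ell}-k_*.$$

Both multipliers are bounded by $C(s/T)^{q-\delta_t}$, since $\delta_t\ge q$. Also $h^{q-\delta_t}\le T^{(\delta_t-q)/2}$ and $|\delta_t|<1/2$. Repeating Step 2 with the majorant (S14) gives
$$\|U_t\|+\|\tilde U_t\|\le CT^{(\delta_t-q)/2}\|W_T\|. \tag{S16}$$

Now fix $A>0$, and consider any sequence of times in $TJ$ with $\delta_t-q\le A/\ell$. Then $t/T\to u_*$ and $h^{q-\delta_t}\to1$. For almost every fixed $y$ in the range of integration we have $\log s/\ell\to1$, so both multipliers tend to zero. By dominated convergence,
$$\|U_t\|+\|\tilde U_t\|=o(\|W_T\|)\quad\text{uniformly over }\{t\in TJ:\delta_t-q\le A/\ell\}. \tag{S17}$$

**Step 4: the sum near the trough.** Laplace's method gives
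$$\sum_{t\in TJ}T^{-2(\delta_t-q)}\sim TQ_T,\qquad\lim_{A\to\infty}\limsup_{T\to\infty}\frac1{TQ_T}\sum_{t\in TJ:\ \delta_t-q>A/\ell}T^{-(\delta_t-q)}=0.$$
Insert (S15). Use (S17) for the times with $\delta_t-q\le A/\ell$ and (S16) for the others. Letting $T\to\infty$ and then $A\to\infty$, we obtain
$$\sum_t\frac{\omega_t\dot\omega_t}{\sigma_t^2}\nabla\delta(t/T)=-\frac{\ell\,k_*^2\,T^{-1-2q}Q_T}{\sigma_0^2(u_*)}\left\{W_T^2\,\nabla\delta(u_*)+o_P(\|W_T\|^2)\right\}.$$
The same bounds show that $\sum_t\omega_t^2$ is of smaller order by a factor $\ell$. Taking $Z_T=W_T/\|W_T\|$ and using (S13) proves (S12). ∎
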